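# Continuous Scheduling of Minimum-Order Functional Observers: The Exact Worst Case for One Parameter and a Superlinear Lower Bound for Many

Claude

*Autonomous unpublished manuscript*

**Abstract**—An observer for $r$ linear functionals has order at least $q_0$, the sum of the functional observability indices, and a spectral test decides whether a stable observer of that order exists. This paper shows how far that result extends to observers that must depend continuously on the plant. We consider continuous families of plants over a compact parameter set, with constant indices, in which every member has a stable observer of order $q_0$. For one parameter in an interval and $q_0\ge2$, a continuously scheduled stable observer of order $2q_0-\max\{r,2\}$ always exists, and this bound is attained for every such $q_0$ and $r$. For any number of parameters, order $r(2\eta_{\max}-1)$ suffices, where $\eta_{\max}$ is the largest index of a functional. No constant multiple of $q_0$ suffices in general. There are affine families over convex sets, with $q_0$ arbitrarily large, in which every member admits arbitrary pole assignment at order $q_0$ while every scheduled observer has order greater than $q_0^{3/2}/3$.

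## I. Introduction

Observers are often needed over a range of operating points. Consider the family of systems

$$
\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x,\qquad z=L(\theta)x, \tag{1}
$$

with state $x\in\mathbb R^n$, known input $u$, measurement $y\in\mathbb R^p$ and functional $z\in\mathbb R^r$ to be estimated. The known parameter $\theta$ ranges over a compact set $\Theta\subset\mathbb R^m$. A scheduled observer has matrices that are continuous in $\theta$ and is a stable observer for each fixed $\theta$.

For a single plant, the classical orders are $n-p$, due to Luenberger [1], and $r$, characterized by Darouach [2]. Roman and Bullock [3] studied minimum order through partial realization. Fernando [4] expressed the least order allowed by the algebraic existence condition as

$$
q_0=\sum_{j=1}^r\eta_j ,
$$

where $\eta_j$ are the functional observability indices. He also parameterized all augmented functional matrices of that order and showed that the order is achievable exactly when one of them passes a spectral test. The sequel [5] determines the minimum order of a fixed augmentation allowing arbitrary pole assignment, including when that test fails.

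The explicit chain augmentation of [4] is continuous in the plant as long as the indices do not change. However, it may fail the spectral test, and another augmentation must then be found by search. We ask whether that search can be replaced by a continuous rule and, if not, how many extra states continuity costs.

To isolate this cost, assume that the indices are constant and that every member of (1) has a stable observer of order $q_0$. Let $\nu_{\rm sch}$ be the least order of a scheduled observer. For $\Theta=[0,1]$ and $q_0\ge2$, we prove that the worst case over such families is exactly

$$
\nu_{\rm sch}=2q_0-\max\{r,2\}.
$$

When $q_0>r\ge2$, the extremal families satisfy

$$
r<q_0<\nu_{\rm sch}=n-p .
$$

Every member then lies in the intermediate regime identified in [4], yet continuity removes the entire saving over the Luenberger observer.

Earlier results on parameter-dependent design give orders tied to the plant dimension. These include constructions from Riccati equations [6], [7] and stability-preserving interpolation of controllers [8]. It is also known that stabilizing static output gains can form a disconnected set [9], whereas proper stabilizing controllers of full order form a connected one [10]. The use of vector bundles to rule out continuous constructions in system theory goes back to work on canonical forms [11]. We are not aware of earlier bounds on $\nu_{\rm sch}$ in terms of the functional observability indices, other than $\nu_{\rm sch}\ge q_0$.

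Under the two assumptions above, the contributions are the following.

1. Scheduled observers are constructed with orders $r+(m+1)(q_0-r)$ and $r(2\eta_{\max}-1)$, where $\eta_{\max}=\max_j\eta_j$. Neither bound depends on $n$.
2. For one parameter, the worst case is determined for every $q_0$ and $r$. It is attained by observable single-output plants that are polynomial in $\theta$.
3. For many parameters, order $\Omega(q_0^{3/2})$ can be necessary, even when every member passes the arbitrary-pole test of [4] at order $q_0$. On these examples the bound $r(2\eta_{\max}-1)$ is within a factor of two of the optimum.

A five-state example at the end shows the one-parameter obstruction in a form that can be checked by hand.

## II. Preliminaries and Problem Formulation

We assume throughout that $\operatorname{rank}(C;L)=p+r$, where a semicolon stacks matrices. A real polynomial is *Hurwitz* if it is nonzero and has no zero with nonnegative real part. The argument $\theta$ is usually omitted.

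### A. Indices and observers

We recall the construction of [4]. Examine the generating rows $C_1,\dots,C_p,L_1,\dots,L_r$ in this order, then their products with $A$, then with $A^2$, and so on. Retain each row that is independent of its predecessors.

For the $i$th generating row, the retained powers are $0,\dots,\alpha_i-1$ for some $\alpha_i\ge1$ [4, Lemma 1]. Its product with $A^{\alpha_i}$ is a unique combination of previously retained rows. This identity is its *first-dependence relation*. The functional observability indices of $L$ are $\eta_j=\alpha_{p+j}$.

For an augmentation $\mathcal L=(L;R)$, the algebraic and spectral conditions are

$$
\operatorname{row}(\mathcal LA)\subseteq\operatorname{row}(\mathcal L;CA;C), \tag{A}
$$

$$
\operatorname{rank}(\lambda\mathcal L-\mathcal LA;CA;C)=\operatorname{rank}(\mathcal L;CA;C). \tag{S}
$$

Condition (S) is imposed for $\Re\lambda\ge0$ to obtain stability, and for all $\lambda\in\mathbb C$ to obtain arbitrary pole assignment. By [4, Theorem 2], the least number of rows of an augmentation satisfying (A) is $q_0$.

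**Definition 1 (Observer).** An *algebraic observer* of order $\nu$ is a tuple of real matrices $(N,J,P,E,T)$, with $N\in\mathbb R^{\nu\times\nu}$, such that

$$
TA=NT+JC,\qquad L=PT+EC. \tag{2}
$$

It is an *observer* if $N$ is Hurwitz.

The associated system is

$$
\dot w=Nw+Jy+TBu,\qquad \hat z=Pw+Ey .
$$

The error $e=w-Tx$ obeys $\dot e=Ne$ and $\hat z-z=Pe$. This class contains the observers of [2], [4] and also allows redundant states.

Two consequences of (2) will be used. First, $P$ has full row rank, because $cP=0$ implies $cL\in\operatorname{row}(C)$. Second, every algebraic observer has order at least $q_0$. Indeed, completing $(C;L)$ to a basis of $\operatorname{row}(C;T)$ gives an augmentation with at most $\nu$ rows that satisfies (A).

### B. Scheduled observers

**Definition 2 (Regular family).** A continuous family (1) is *regular* if

- (H1) the indices $\alpha_1,\dots,\alpha_{p+r}$ do not depend on $\theta$;
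- (H2) for each $\theta\in\Theta$ there is an observer of order $q_0$.

Condition (H2) says that every member passes the test of [4] for $\Re\lambda\ge0$.

**Definition 3 (Scheduled observer).** A *scheduled observer* of order $\nu$ is a continuous map $\theta\mapsto(N,J,P,E,T)$ whose value at each $\theta$ is an observer of order $\nu$ for that member. The least such order is $\nu_{\rm sch}$.

**Remark 1.** A design rule that is continuous in $(A,C,L)$ yields a scheduled observer on every family in its domain, so lower bounds on $\nu_{\rm sch}$ apply to all such rules. Stability is required here for each fixed $\theta$. General time-varying observers are not considered.

## III. Observers and Polynomial Relations

A pair of polynomial rows $D(s)=\sum_iD_is^i$ and $G(s)=\sum_iG_is^i$ is a *relation* if

$$
\sum_iD_iLA^i=\sum_iG_iCA^i .
$$

Equivalently, $D(s)z=G(s)y$ along every solution of $\dot x=Ax$, with $s=d/dt$. Its degree is the largest degree of its entries. Polynomial combinations of relations are relations.

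Let $\rho_1,\dots,\rho_{p+r}$ be the first-dependence relations, so that $\deg\rho_i=\alpha_i$. The first two lemmas adapt standard facts on minimal bases and matrix fractions [12], [13].

**Lemma 1 (Generation of relations).** Every relation of degree at most $d$ equals $\sum_if_i\rho_i$ for polynomials with $\deg f_i\le d-\alpha_i$. Under (H1), each $\rho_i$ is continuous in $\theta$.

*Proof.* Order the terms of a nonzero relation as in Section II-A. Its last term is a row that depends on earlier rows. It therefore belongs to some generator $i$ and has a power $l$ with $\alpha_i\le l\le d$. Subtracting a multiple of $s^{l-\alpha_i}\rho_i$ removes this term and introduces only earlier ones. Induction proves the first claim.

Under (H1), the same rows are retained for every $\theta$. The coefficients of $\rho_i$ then solve a consistent linear system with continuous data and independent rows, so they are continuous. ∎

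Let $(D,G)$ now be a stack of $r$ relations whose $j$th row has degree at most $d_j$, where $d_j\ge1$. Let $(\bar D,\bar G)$ collect the coefficients of $s^{d_j}$ in the respective rows. Call the stack *admissible* if $\bar D$ is nonsingular, or equivalently if $\deg\det D=\sum_jd_j$.

**Lemma 2 (Realization).**

(a) An admissible stack gives an algebraic observer of order $\sum_jd_j$ with $\det(sI-N)=\det D/\det\bar D$. For fixed $d_j$, this algebraic observer is continuous in $(A,C,L,D,G)$. No rank assumption on $(C;L)$ is needed here.

(b) An observer of order $\nu$ gives an admissible stack with $\sum_jd_j\le\nu$, with $\det D$ Hurwitz, and with

$$
D^{-1}G=F(s):=E+P(sI-N)^{-1}J .
$$

*Proof.* (a) Replace $L$, $D$ and $G$ by $\bar DL-\bar GC$, $D\bar D^{-1}$ and $G-D\bar D^{-1}\bar G$. This reduces the claim to the case $\bar D=I$, $\bar G=0$.

Let $D_{j,i}$ and $G_{j,i}$ be the coefficients of $s^i$ in row $j$. Define

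$$
T_{j,1}=L_j,\qquad T_{j,i+1}=T_{j,i}A+D_{j,d_j-i}L-G_{j,d_j-i}C,\qquad 1\le i\le d_j .
$$

The $j$th relation states that $T_{j,d_j+1}=0$. Stacking the rows $T_{j,i}$ with $i\le d_j$ therefore gives (2). Here $P$ selects the rows $T_{j,1}$, and $N$ is the observer companion matrix of $D$, whose characteristic polynomial is $\det D$.

(b) Factor out the unobservable subspace of $(P,N)$. This preserves (2), stability and $F$.

Take a left coprime fraction $P(sI-N)^{-1}=D^{-1}W$ with $D$ row reduced [13, Ch. 6]. Its row degrees $d_j$ are the observability indices of $(P,N)$, which are positive because $P$ has full row rank. Row $j$ of $W$ has degree less than $d_j$, and $\det D$ is a nonzero constant multiple of $\det(sI-N)$.

Set $G=DE+WJ$. By (2),

$$
DL-GC=WT(sI-A).
$$

Substituting $A$ for $s$ on the right shows that the rows of $(D,G)$ are relations. ∎

**Lemma 3 (Local scheduling).** In a regular family, every $\theta_0$ has a neighborhood in $\Theta$ carrying a continuous admissible stack with Hurwitz $\det D$ and fixed row degrees satisfying

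$$
\sum_jd_j=q_0,\qquad \max_jd_j\le\eta_{\max}.
$$

In particular, a scheduled observer of order $q_0$ exists on that neighborhood.

*Proof.* Apply Lemma 2(b) to the observer given by (H2) at $\theta_0$. Since no algebraic observer has order below $q_0$, Lemma 2(a) gives $\sum_jd_j=q_0$.

The leading $D$-coefficients of $\rho_{p+1},\dots,\rho_{p+r}$ form a nonsingular triangular matrix. Hence any row of the stack can be replaced by one of these relations without losing admissibility. If $d_j>\eta_{\max}$, such a replacement would give an algebraic observer of order below $q_0$. Thus $d_j\le\eta_{\max}$.

Express each row through Lemma 1, keep the multipliers fixed, and let the $\rho_i$ vary with $\theta$. Near $\theta_0$, the matrix $\bar D$ remains nonsingular. Therefore $\det D$ keeps its degree and remains Hurwitz. ∎

## IV. Construction of Scheduled Observers

By Lemma 3, any increase in order comes from joining local observers. We give three ways to join them.

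### A. A bound in terms of the number of parameters

The first construction runs $m+1$ local observers together and lets them share the $r$ states that carry the estimate.

**Theorem 1 (Shared-estimate construction).** Every regular family over a compact set $\Theta\subset\mathbb R^m$ satisfies

$$
\nu_{\rm sch}\le r+(m+1)(q_0-r).
$$

*Proof.* *Step 1: Local observers.* Triangulate $\mathbb R^m$ with small mesh and take the barycentric subdivision. For $i=0,\dots,m$, the open stars of the barycenters of the $i$-dimensional simplices are pairwise disjoint. Let $U_i$ be the intersection of their union with $\Theta$. The sets $U_i$ cover $\Theta$. If the mesh is small enough, Lemma 3 gives a continuous observer $(N_i,J_i,P_i,E_i,T_i)$ of order $q_0$ on each $U_i$.

By the construction in Lemma 2(a), a continuous change of coordinates gives $P_i=(I_r\;\;0)$. Let $X_i\succ0$ solve $N_i^TX_i+X_iN_i=-I$. Completing the square changes only the last $q_0-r$ coordinates and brings $X_i$ to the form $\operatorname{diag}(H_i,I)$. In these coordinates,

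$$
w^TX_iN_iw<0\quad(w\ne0),\qquad T_i=(L-E_iC;R_i).
$$

Partition $N_i$ conformably, and write $\equiv$ for equality modulo $\operatorname{row}(C)$. Then

$$
(L-E_iC)A\equiv N_i^{11}L+N_i^{12}R_i,\qquad R_iA\equiv N_i^{21}L+N_i^{22}R_i. \tag{3}
$$

*Step 2: The joint observer.* Choose continuous functions $\sigma_i$, supported in $U_i$, with $\sum_i\sigma_i^2=1$. Products containing $\sigma_i$ are extended by zero outside $U_i$.

The block $N_i^{22}$ has negative definite symmetric part. Interpolating it with $-I$ gives a continuous matrix $\widetilde N_i$ on $\Theta$ that has the same property and equals $N_i^{22}$ on the support of $\sigma_i$. Set

$$
H=\sum_i\sigma_i^2H_i,\qquad E=H^{-1}\sum_i\sigma_i^2H_iE_i,
$$

$$
T=(L-EC;\sigma_0R_0;\dots;\sigma_mR_m),\qquad P=(I_r\;\;0).
$$

For $w=(v;\xi_0;\dots;\xi_m)$, define $Nw$ to have the components

$$
H^{-1}\sum_i\sigma_iH_i\bigl(\sigma_iN_i^{11}v+N_i^{12}\xi_i\bigr),
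\qquad
\sigma_iN_i^{21}v+\widetilde N_i\xi_i\quad(i=0,\dots,m).
$$

Equation (3) gives $TA\equiv NT$. Thus (2) holds with the continuous matrix $J=(TA-NT)C^T(CC^T)^{-1}$.

*Step 3: Stability.* Put $X=\operatorname{diag}(H,I)\succ0$ and $w_i=(\sigma_iv;\xi_i)$. Then

$$
w^TXNw=\sum_{\sigma_i\ne0}w_i^TX_iN_iw_i+\sum_{\sigma_i=0}\xi_i^T\widetilde N_i\xi_i .
$$

Every term is nonpositive, and all vanish only when $w=0$. Hence $N$ is Hurwitz. ∎

Both classical cases recovered in [4] have $q_0=r$. By Theorem 1, scheduling costs nothing in those cases.

### B. A bound independent of the number of parameters

The second construction averages the local relations and uses their differences to restore stability.

**Theorem 2 (Averaging construction).** Every regular family satisfies

$$
\nu_{\rm sch}\le r(2\eta_{\max}-1).
$$

*Proof.* *Step 1: Averaging.* Put $k=\eta_{\max}$. Cover $\Theta$ by finitely many neighborhoods from Lemma 3. In each local stack, multiply row $j$ by $(s+1)^{k-d_j}$ and then multiply on the left by $\bar D^{-1}$. This gives stacks $(D^{(i)},G^{(i)})$ of degree $k$, where $D^{(i)}$ is monic and has Hurwitz determinant.

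Let $\tau_i$ be a subordinate partition of unity. Define

$$
(D,G)=\sum_i\tau_i\,(D^{(i)},G^{(i)}),
$$

and let $(\Delta,\Gamma)$ be the stack of all the blocks $\tau_i(D^{(i)}-D,\;G^{(i)}-G)$. These are continuous relations on $\Theta$. Moreover, $D$ is monic of degree $k$, and $\deg\Delta<k$.

Suppose that $\Re\lambda\ge0$, $D(\lambda)v=0$ and $\Delta(\lambda)v=0$. Then $D^{(i)}(\lambda)v=0$ whenever $\tau_i>0$, so $v=0$. Consequently, the block companion realization of $D(s)\omega=u$ with output $\Delta(s)\omega$ is detectable. It is also controllable, has order $rk$, and has input matrix $(0;I_r)$.

*Step 2: Stabilization.* The transposed realization is stabilizable and observable, and $r$ of its state coordinates are measured. State feedback combined with a reduced-order Luenberger observer stabilizes it with a compensator of order $rk-r$.

Both gains can be chosen continuously. Indeed, for stabilizable $(\mathsf A,\mathsf B)$, the stabilizing solution of $\mathsf A^TX+X\mathsf A-X\mathsf B\mathsf B^TX+I=0$ is continuous in $(\mathsf A,\mathsf B)$ [6]. Transposing back gives a continuous compensator $(A_K,B_K,C_K,D_K)$ of order $rk-r$ for which

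$$
\mathbf D=\begin{pmatrix}D-D_K\Delta&-C_K\\-B_K\Delta&sI-A_K\end{pmatrix}
$$

has Hurwitz determinant.

*Step 3: Realization.* Left division by $sI-A_K$ gives

$$
B_K(\Delta,\Gamma)=(sI-A_K)(Q,Q')+(S,S'),
$$

where $S,S'$ do not depend on $s$, and $Q,Q'$ have degree less than $k$. All four are continuous in $\theta$. Define $L'=\sum_i(Q_i'C-Q_iL)A^i$, so that $z'=L'x$ equals $Q'(s)y-Q(s)z$ along free motions. Then

$$
\begin{pmatrix}D-D_K\Delta-C_KQ&-C_K\\-S&sI-A_K\end{pmatrix}
\begin{pmatrix}z\\z'\end{pmatrix}
=\begin{pmatrix}G-D_K\Gamma-C_KQ'\\-S'\end{pmatrix}y .
$$

This is an admissible stack for the functional $(L;L')$, with $r$ rows of degree $k$ and $rk-r$ rows of degree one. Its left matrix equals $\mathbf D\begin{pmatrix}I&0\\Q&I\end{pmatrix}$ and so has Hurwitz determinant. Lemma 2(a) gives a scheduled observer of order $2rk-r$ for $(L;L')$, and hence for $L$. ∎

### C. One functional and one parameter

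For $r=m=1$, both preceding theorems give $2q_0-1$. One more state can be saved because monic Hurwitz quadratics form a convex set.

**Theorem 3 (Single-functional construction).** A regular family over $[0,1]$ with $r=1$ and $q_0\ge2$ satisfies $\nu_{\rm sch}\le2q_0-2$.

*Proof.* By Lemma 3, there is a partition $0=\theta_0<\dots<\theta_M=1$ such that a neighborhood of $[\theta_{i-1},\theta_i]$ carries a continuous relation $\rho^{(i)}=(a_i,G^{(i)})$ of degree $q_0$, with $a_i$ monic and Hurwitz of that degree.

At an interior point $\theta_i$, factor

$$
a_i=\pi\psi,\qquad a_{i+1}=\pi'\phi,
$$

where $\pi$ and $\pi'$ are real monic quadratics. Keep $\phi$ and $\psi$ fixed, and consider

$$
(1-\tau)\phi\,\rho^{(i)}+\tau\psi\,\rho^{(i+1)},\qquad 0\le\tau\le1 .
$$

This relation has degree $2q_0-2$, and its $D$-part is monic of that degree. At $\theta_i$ the $D$-part equals $\phi\psi\bigl((1-\tau)\pi+\tau\pi'\bigr)$, which is Hurwitz for every $\tau$. By compactness in $\tau$, it remains Hurwitz on a small closed interval around $\theta_i$. Choose these intervals disjoint, and let $\tau$ increase from $0$ to $1$ across each of them.

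Outside these intervals, use $f\rho^{(i)}$ with $f$ monic and Hurwitz of degree $q_0-2$. The set of such $f$ is path connected, as one sees by moving all zeros linearly to $-1$. Thus $f$ can be chosen continuously with the required end values. Lemma 2(a), applied to the resulting continuous relation, completes the proof. ∎

## V. The Exact Worst Case for One Parameter

We now show that, for one parameter, Theorem 1 is sharp when $r\ge2$ and Theorem 3 is sharp when $r=1$.

### A. The extremal family

Fix $q\ge r\ge1$. Put $k=q-r+1$ and $\varepsilon=1/(8q^2)$. For $\theta\in[0,1]$, define

$$
a(s)=\bigl(1+\varepsilon(1-\theta)s\bigr)^q,\qquad b(s)=(s+\varepsilon\theta)^q .
$$

Let $a_q$ be the coefficient of $s^q$ in $a$. Consider the plant with free dynamics

$$
b(s)\zeta=0,\qquad s^ky=\bigl(a(s)-a_qb(s)\bigr)\zeta,\qquad z=(\zeta;\dot\zeta;\dots;\zeta^{(r-1)}). \tag{4}
$$

Its state is $(\zeta,\dots,\zeta^{(q-1)},y,\dots,y^{(k-1)})$, and $B$ is arbitrary. Thus $p=1$ and $n-p=2q-r$. The matrix $A$ is polynomial in $\theta$, while $C$ and $L$ are constant.

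Put $v(s)=(1;s;\dots;s^{r-1})$. For $f=\sum_{i\le q}f_is^i$, define the row

$$
[f]=\Bigl(f_0,\dots,f_{r-2},\ \sum_{i\ge r-1}f_is^{i-r+1}\Bigr).
$$

It has degree at most $k$ and satisfies $[f]v=f$. The plant has the $r-1$ *chain relations* $sz_j=z_{j+1}$ and the two relations

$$
\rho_a=([a],s^k),\qquad \rho_b=([b],0).
$$

**Lemma 4 (Regularity).** The family (4) is observable and regular, with $q_0=q$. Every relation of degree at most $d$ is a polynomial combination of chain relations plus $\phi\rho_a+\psi\rho_b$, where $\deg\phi,\deg\psi\le d-k$.

*Proof.* If $y$ vanishes identically, then $a(s)\zeta=b(s)\zeta=0$. Since $a$ and $b$ are coprime, $\zeta=0$. This proves observability.

The retained rows are exactly the state coordinates. Hence $\alpha_1=k$ and $(\eta_1,\dots,\eta_r)=(1,\dots,1,k)$ for every $\theta$, and $q_0=q$. Up to sign, the first-dependence relations are the chain relations, $\rho_b$ and $\rho_a-a_q\rho_b$. Lemma 1 gives the last claim.

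Stacking the chain relations with $\rho_b$ gives $\det D=\pm b$, which is Hurwitz of degree $q$ for $\theta>0$. Stacking them with $\rho_a$ gives $\det D=\pm a$, which is Hurwitz of degree $q$ for $\theta<1$. Lemma 2(a) now gives (H2). ∎

The observer built from $\rho_b$ simulates the process and ignores the sensor. The one built from $\rho_a$ inverts the sensor. The first is unavailable at $\theta=0$ and the second at $\theta=1$. We show next that every observer of low order is close to one of these two, as measured at the point $s=1$.

### B. A dichotomy for Hurwitz combinations

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative.

The Hurwitz matrix of a Hurwitz polynomial $\sum_ic_is^i$ with positive coefficients is totally nonnegative [14], [15]. Its $2\times2$ minors give

$$
c_ic_{i+3}\le c_{i+1}c_{i+2},\qquad i\ge0, \tag{5}
$$

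where coefficients beyond the degree are zero.

**Lemma 5 (Dichotomy).** Let $q\ge3$ and $\delta=1/(4q)$. Let $a,b,\phi,\psi$ be real polynomials with

$$
\|a-1\|\le\delta,\qquad \|b-s^q\|\le\delta,\qquad \deg\phi,\deg\psi\le q-3 .
$$

Suppose that $\chi=\phi a+\psi b$ is Hurwitz, and put $\mu=\phi(1)a(1)/\chi(1)$. Then

$$
|\mu|\le\tfrac14\qquad\text{or}\qquad|1-\mu|\le\tfrac14 .
$$

The first alternative holds if $a=1$ and $\psi\ne0$. The second holds if $b=s^q$.

*Proof.* Scale $(\phi,\psi)$ so that $\|\phi\|+\|\psi\|=1$ and the coefficients $c_i$ of $\chi$ are positive up to its degree. By (5), the ratios $c_{i+2}/c_i$ are nonincreasing for $0\le i\le\deg\chi$. The sequence $\bar c_i=c_i+c_{i+1}$ satisfies $\bar c_{i+1}-\bar c_i=c_{i+2}-c_i$, so it is unimodal. Consequently, $\bar c_i\le\bar c_{q-2}$ holds either for all $i\le q-2$ or for all $i\ge q-2$.

Write

$$
\chi=\phi+s^q\psi+g,\qquad g=\phi(a-1)+\psi(b-s^q).
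$$

Then $\|g\|\le\delta$. The polynomial $\phi+s^q\psi$ has no terms of degree $q-2$ or $q-1$, so $\bar c_{q-2}\le\|g\|$. Thus $c_i\le\|g\|$ either for all $i\le q-3$ or for all $i\ge q$. Each of $\phi$ and $\psi$ has at most $q-2$ coefficients. Hence

$$
\|\phi\|\le(q-1)\|g\|\qquad\text{or}\qquad\|\psi\|\le(q-1)\|g\|. \tag{6}
$$

Also $\chi(1)=\|\chi\|\ge1-\delta$. In the first case of (6),

$$
|\mu|\le\frac{(q-1)\delta(1+\delta)}{1-\delta}\le q\delta=\tfrac14 .
$$

In the second case, the same bound applies to $1-\mu=\psi(1)b(1)/\chi(1)$.

If $a=1$ and $\psi\ne0$, then $\|g\|\le\delta\|\psi\|$, which excludes the second case of (6). If $b=s^q$, then $\chi(0)\ne0$ forces $\phi\ne0$, and $\|g\|\le\delta\|\phi\|$ excludes the first case. ∎

### C. The lower bound

**Theorem 4 (Exact worst-case order).** Let $r\ge1$ and $q\ge\max\{r,2\}$. Among regular families over $[0,1]$ with $r$ functionals and $q_0=q$, the largest value of $\nu_{\rm sch}$ is

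$$
2q-\max\{r,2\}.
$$

It is attained by (4). For $r\ge2$, it equals the Luenberger order $n-p$ of that family.

*Proof.* *Upper bound.* Apply Theorem 1 with $m=1$ when $r\ge2$, and Theorem 3 when $r=1$.

*Lower bound.* If $q=\max\{r,2\}$, the claim is $\nu_{\rm sch}\ge q_0$, which always holds. Assume therefore that $q>\max\{r,2\}$, so that $q\ge3$ and $k\ge2$.

Fix $\theta$ and an observer for (4) of order $\nu<2q-\max\{r,2\}$. Let $(D,G)$ be its stack from Lemma 2(b). Two row degrees of at least $k$ would give

$$
\nu\ge2k+r-2=2q-r,
$$

which is excluded. We may thus assume that the first $r-1$ rows have degree less than $k$. By Lemma 4, they are combinations of chain relations. The last row has degree at most $\nu-r+1$, so its multipliers in Lemma 4 satisfy

$$
\deg\phi,\ \deg\psi\le\nu-r+1-k=\nu-q\le q-3 .
$$

A chain relation has zero $G$-part, and its $D$-part annihilates $v$. With $\chi=\phi a+\psi b$, we therefore have

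$$
Dv=(0;\dots;0;\chi),\qquad G=(0;\dots;0;\phi s^k).
$$

Since $v$ is a column of a unimodular matrix, $\chi$ divides $\det D$ and is Hurwitz. The transfer matrix from $y$ to $\hat z$ is

$$
F(s)=v(s)\,\frac{\phi(s)s^k}{\chi(s)}. \tag{7}
$$

Both $\|a-1\|$ and $\|b-s^q\|$ are at most $(1+\varepsilon)^q-1\le2q\varepsilon=1/(4q)$. Lemma 5 therefore applies. By (7), its quantity $\mu$ equals $a(1)F_1(1)$, where $F_1$ is the first entry of $F$. We obtain three facts:

- For every $\theta$, $\mu\notin(1/4,3/4)$.
- At $\theta=0$ we have $b=s^q$, so $\mu\ge3/4$.
- At $\theta=1$ we have $a=1$. Here $\psi\ne0$, since otherwise $F_1=s^k$ would be improper. Hence $\mu\le1/4$.

For a scheduled observer, $F(1)=E+P(I-N)^{-1}J$ is continuous in $\theta$, and so is $\mu$. The three facts contradict the intermediate value theorem. Hence no scheduled observer has order $\nu$. ∎

**Remark 2.** The lower bound uses only the continuity of one value of the transfer function, so discontinuous changes of observer coordinates cannot avoid it.

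The proof also applies to a single plant. For fixed $\theta\in(0,1)$, the two observers of order $q_0$ in the proof of Lemma 4 have $\mu=0$ and $\mu=1$. Even after idle states are appended, they cannot be joined by a path of observers of order less than $2q_0-\max\{r,2\}$.

## VI. Superlinear Order for Many Parameters

If the indices $\eta_j$ are all equal, Theorem 2 gives $\nu_{\rm sch}\le2q_0-r$ for any number of parameters. With unequal indices, no constant factor suffices. This remains so when (H2) is strengthened to arbitrary pole assignment.

### A. The family

Fix integers $h>\ell\ge1$. The parameter ranges over the compact convex set

$$
\Theta=\{\theta\in\mathbb R^{h\times h}:\ \theta=\theta^T,\ 0\preceq\theta\preceq I,\ \operatorname{tr}\theta=h-\ell\}.
$$

Every $\theta\in\Theta$ has $\dim\ker\theta\le\ell$.

Let $z=(z_1;z_2)$ with $z_1\in\mathbb R^h$ and $z_2\in\mathbb R^\ell$, so that $r=h+\ell$. Let $y=(y_1;y_2;y_3)$, and take the free dynamics

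$$
\dot z_1=0,\qquad z_2^{(\ell+1)}=0,\qquad
\dot y_1=\theta z_1,\qquad \dot y_2=z_2,\qquad y_3^{(\ell+1)}=z_1. \tag{8}
$$

The state consists of $z_1,y_1,y_2$ and the derivatives of orders $0,\dots,\ell$ of $z_2$ and $y_3$. The matrix $A$ is affine in $\theta$, while $C$ and $L$ are constant.

**Lemma 6 (Pole assignment at order $q_0$).** The family (8) is observable and regular, with $\eta_{\max}=\ell+1$ and $q_0=r+\ell^2$. Every member has an augmentation with $q_0$ rows that satisfies (A), and satisfies (S) for all $\lambda\in\mathbb C$.

*Proof.* Observability follows from $z_1=y_3^{(\ell+1)}$ and $z_2=\dot y_2$. The retained rows are the state coordinates. Thus the components of $y_1,y_2,z_1$ have index one, and those of $y_3,z_2$ have index $\ell+1$. This gives (H1) and $q_0=h+\ell(\ell+1)=r+\ell^2$.

Fix $\theta$ and choose $K\in\mathbb R^{\ell\times h}$ that is injective on $\ker\theta$. Augment $z$ by the functionals

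$$
\xi_i=z_2^{(i)}+Ky_3^{(i)},\qquad i=1,\dots,\ell .
$$

They satisfy

$$
\dot z_1=0,\qquad \dot z_2=\xi_1-K\dot y_3,\qquad \dot\xi_i=\xi_{i+1}\ \ (i<\ell),\qquad \dot\xi_\ell=Kz_1, \tag{9}
$$

which proves (A).

Given (A), condition (S) requires that $Cx=0$, $CAx=0$ and $\mathcal LAx=\lambda\mathcal Lx$ together imply $\mathcal Lx=0$ for complex $x$. From $CAx=0$ we obtain $\theta z_1=0$, $z_2=0$ and $\dot y_3=0$. Equation (9) then gives successively $\xi_1=0,\dots,\xi_\ell=0$ and $Kz_1=0$. By the choice of $K$, also $z_1=0$. Thus (S) holds for every $\lambda$, and (H2) follows. ∎

### B. The obstruction

Let $\mathcal G$ be the Grassmannian of $\ell$-dimensional subspaces of $\mathbb R^h$, and let $\mathcal K$ be its tautological bundle. The next lemma is a standard computation with Stiefel–Whitney classes [16].

**Lemma 7 (Embedding dimension).** If the direct sum $\mathcal K^{\oplus\ell}$ embeds in a trivial bundle of rank $M$ over $\mathcal G$, then $M\ge\ell h$.

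*Proof.* Let $\mathcal Q$ be a complement of the image, so that $\operatorname{rank}\mathcal Q=M-\ell^2$. The Whitney product formula for the total class $\mathrm w$ gives

$$
\mathrm w(\mathcal Q)=\mathrm w(\mathcal K)^{-\ell}=\mathrm w\bigl((\mathcal K^\perp)^{\oplus\ell}\bigr).
$$

The bundle $(\mathcal K^\perp)^{\oplus\ell}$ has rank $\ell(h-\ell)=\dim\mathcal G$. Projecting the first $\ell$ coordinate vectors onto $\mathcal K^\perp$ gives a section that vanishes only at their span. In the chart of graphs of matrices $Z\in\mathbb R^{(h-\ell)\times\ell}$, this section equals $-Z$ to first order. Its single zero is therefore transverse, and the top Stiefel–Whitney class is nonzero.

Hence $\mathrm w_{\ell(h-\ell)}(\mathcal Q)\ne0$, which forces $M-\ell^2\ge\ell(h-\ell)$. ∎

**Theorem 5 (Superlinear scheduled order).** The family (8) satisfies

$$
q_0=r+\ell^2,\qquad \nu_{\rm sch}\ge r+\ell(r-\ell).
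$$

In particular, for $\ell\ge2$ and $r=2\ell^2$,

$$
\nu_{\rm sch}\ge\tfrac12\,r(2\eta_{\max}-1)>\tfrac13\,q_0^{3/2}.
$$

*Proof.* Take a scheduled observer of order $\nu$. Since $P$ has full row rank, $\ker P$ is a vector bundle of rank $\nu-r$ over $\Theta$. It is trivial because $\Theta$ is convex.

Identify $\mathcal G$ with the set of orthogonal projectors in $\Theta$, so that the fiber of $\mathcal K$ at $\theta$ is $\ker\theta$. For $v\in\ker\theta$, let $\iota v$ be the state with $z_1=v$ and all other coordinates zero. The free motion from this state has

$$
z(t)=(v;0),\qquad y_1(t)=0,\qquad y_2(t)=0,\qquad y_3(t)=\frac{t^{\ell+1}}{(\ell+1)!}\,v .
$$

Hence $CA^i\iota v=0$ for $0\le i\le\ell$. Applying (2) repeatedly gives $PN^iT\iota v=LA^i\iota v$ in this range. That is,

$$
PT\iota v=(v;0),\qquad PN^iT\iota v=0\quad(1\le i\le\ell). \tag{10}
$$

By (10), the formula

$$
(v_1,\dots,v_\ell)\longmapsto\sum_{i=1}^{\ell}N^iT\iota v_i
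$$

defines a continuous bundle map from $\mathcal K^{\oplus\ell}$ into $\ker P$ over $\mathcal G$. This map is injective on each fiber. To see this, suppose that the sum vanishes and that $j$ is the least index with $v_j\ne0$. The Hurwitz matrix $N$ is invertible. Applying $PN^{-j}$ to the sum and using (10) gives $(v_j;0)=0$, a contradiction.

Lemma 7 now gives $\nu-r\ge\ell h=\ell(r-\ell)$.

For $r=2\ell^2$, we have $q_0=3\ell^2$ and

$$
\nu\ge2\ell^3+\ell^2=\tfrac12\,r(2\ell+1)>\sqrt3\,\ell^3=\tfrac13\,q_0^{3/2}.\qquad∎
$$

## VII. Example

Take (4) with $q=3$ and $r=2$. In this small case the larger value $\varepsilon=1/4$ is enough. Put $\beta=\theta/4$ and $\gamma=(1-\theta)/4$, and write

$$
c(s)=(1+\gamma s)^3-\gamma^3(s+\beta)^3=c_0+c_1s+c_2s^2 .
$$

With $e_i$ denoting the coordinate rows of $\mathbb R^5$, the plant is

$$
A=\begin{pmatrix}
0&1&0&0&0\\
0&0&1&0&0\\
-\beta^3&-3\beta^2&-3\beta&0&0\\
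0&0&0&0&1\\
c_0&c_1&c_2&0&0
\end{pmatrix},\qquad C=e_4,\qquad L=(e_1;e_2).
$$

For every $\theta\in[0,1]$ the indices are $(\eta_1,\eta_2)=(1,2)$, so

$$
r=2<q_0=3<n-p=4 .
$$

Up to row operations and the addition of multiples of $C$, the complete family of minimum augmentations satisfying (A) is

$$
\mathcal L_\kappa=(e_1;e_2;e_3-\kappa e_5),\qquad\kappa\in\mathbb R .
$$

The matrix $(\mathcal L_\kappa;CA;C)$ is nonsingular, so $\kappa$ determines the observer poles. They are the zeros of

$$
\chi_\kappa(s)=(s+\beta)^3+\kappa c(s).
$$

The chain augmentation $\kappa=0$ is stable for $\theta>0$, and the choice $\kappa=\gamma^{-3}$ is stable for $\theta<1$. Every member therefore has a third-order observer.

By the Routh criterion, the stable choices at the two endpoints are

$$
\theta=0:\quad\kappa>\tfrac{64}{9},\qquad\qquad\theta=1:\quad-\tfrac1{64}<\kappa<\tfrac18 .
$$

A continuous choice must pass through $\kappa=1$. For every $\theta$, however, the two middle coefficients of the monic cubic $\chi_1$ lie in $[0,3/4]$, and its constant coefficient is at least one. Thus $\chi_1$ is never Hurwitz, and no third-order scheduled observer exists. Theorem 1 supplies one of order four, so

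$$
\nu_{\rm sch}=4=n-p .
$$

## VIII. Conclusion

Even when the indices are constant and every member of a family has a stable observer of order $q_0$, the search in [4] cannot in general be replaced by a continuous rule of the same order. For one parameter in an interval and $q_0\ge2$, the exact worst-case order is $2q_0-\max\{r,2\}$. For any number of parameters, order $r(2\eta_{\max}-1)$ suffices. Half of that order can be necessary while $q_0=3r/2$, even if every member admits arbitrary pole assignment at order $q_0$.

Two gaps remain for several parameters. With one functional, the worst case is either $2q_0-2$ or $2q_0-1$. With unrestricted numbers of functionals and parameters, Theorems 2 and 5 place it between constant multiples of $q_0^{3/2}$ and $q_0^2$.
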